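# The Zero-Temperature Limit of Bi-Level Reinforcement Learning: A Lipschitz Reformulation with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In bi-level reinforcement learning (RL), an upper-level variable sets the reward of a Markov decision process (MDP) and is scored on the resulting optimal policy. That policy jumps as the reward changes, so algorithms add entropy regularization. Zeng et al. (2026) propose to attenuate its weight $\tau$ in order to recover the unregularized problem. We determine which problem attenuation solves. In general it is neither their maximum-entropy formulation nor the optimistic one: the upper level gains full control of the ties that its reward can sense, and entropy settles the rest.

Our main result is that an explicit change of coordinates turns this discontinuous limit into an unconstrained, locally Lipschitz problem. In these coordinates the regularized problems converge locally uniformly at the sharp rate $\tau\log(1/\tau)$. The result covers every affine reward, and every smooth reward model at almost every value of its output bias. It needs no uniqueness, margin, or Polyak–Łojasiewicz (PL) condition. As a consequence, $\widetilde O(\epsilon^{-2})$ transitions suffice to solve the limit problem globally, and this exponent is optimal. Stationary points can be found with polynomially many convex subproblems.

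| | Lower Level | Guarantee | Model-Free | Samples |
|---|---|---|---|---|
| Gaur et al. (2025) | Regularized | Stationary | Yes | $\widetilde O(\epsilon^{-6})$ |
| Saxena et al. (2026) | Regularized | Stationary | Yes | $\widetilde O(\epsilon^{-4})$ |
| Zeng et al. (2026)$^\dagger$ | Unregularized | Stationary | Yes | $\widetilde O(\epsilon^{-20})$ |
| **This work** | **Unregularized** | **Global optimum** | No | $\widetilde O(\epsilon^{-2})$ |
| **This work** | **Unregularized** | **$(\delta,\epsilon)$-stationary** | No | $\widetilde O(\delta^{-2}\epsilon^{-2})$ |

*Table 1: Dependence on accuracy for a fixed instance. Stationarity is measured by the gradient norm, not its square. Solution concepts and oracles differ between rows. $^\dagger$Their assumptions exclude any jump of the optimal policy (Section 2.1).*

## 1 INTRODUCTION

We consider the problem of choosing a reward so that an agent who maximizes it serves some other objective. Reward shaping, inverse RL, incentive design, and learning from human feedback all take this bi-level form.

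The difficulty is that the optimal policy of a finite MDP is piecewise constant in the reward. Away from ties, the hyper-gradient contains no information about how the agent reacts. At ties, it need not exist. Entropy regularization smooths the response, but it changes the problem. Zeng et al. (2026) therefore ask whether the *original* problem can be solved by letting the regularization decay.

For each fixed reward, the regularized policy converges to the maximum-entropy optimal policy. This does not answer their question, because the upper level does not hold the reward fixed. By staying within distance of order $\tau$ of a tie, it can obtain policies that the pointwise limit never produces.

Our approach is to parameterize the *graph* of the response. We add to the upper-level variable $x$ the gradient of the agent's normalized return with respect to $x$, and call the sum the *response coordinate*. While the policy jumps, $x$ stands still and the response coordinate keeps moving. The main work is to prove that the whole policy is Lipschitz in this coordinate, including the parts that the reward cannot sense.

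**Main Contributions**

- We show that every continuous smoothing of the agent, entropic or not, is optimistic along the directions that the reward senses (Theorem 1).

- We identify the exact limit of entropy attenuation. We prove that it is Lipschitz in response coordinates and obtain the sharp convergence rate (Theorem 2). The key step shows that the maximum-entropy policy of an MDP is Lipschitz in its feature expectations, up to the boundary of the feature polytope.

- We estimate the limit response uniformly on bounded sets at rate $\widetilde O(T^{-1/2})$ from $T$ transitions (Theorem 3). This gives global optimality by search, and stationarity with a number of subproblems that does not depend on the conditioning of the MDP (Theorem 4).

- We prove matching sample lower bounds, and show that the constant in Theorem 2 can be exponential in the number of states (Theorem 5).

Our algorithm is model-based and evaluates the upper-level objective exactly. We do not claim a guarantee for a single-loop actor-critic method.

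### 1.1 Related Work

Most finite-time results for bi-level RL fix the regularization weight (Chakraborty et al., 2024; Shen et al., 2024; Gaur et al., 2025; Saxena et al., 2026). Chen et al. (2024) show that a merely convex lower level can make the hyper-objective discontinuous and intractable. Chen et al. (2025) obtain a Lipschitz hyper-objective from a lower-level error bound, which fails when the optimal policy jumps.

Vanishing entropy is well understood for a fixed reward (Cominetti and San Martín, 1994; Müller and Cayci, 2024). For Stackelberg games, Morgan and Patrone (2006) observed that limits of Tikhonov-regularized solutions need not respect the least-norm selection. We identify the limit in MDPs, with its regularity, rate, and sample complexity.

Several of our tools are classical. The change of coordinates is the parameterization of a monotone graph due to Minty (1962); see also Rockafellar (1985). Theorem 1 is a relative of the theorems of Brøndsted and Rockafellar (1965) and Attouch (1977). Those results control the gradient of the return, but not the policy. To control the policy, we extend the weight-independent bounds on scaled projections of Stewart (1989) and Todd (1990) to the non-diagonal Hessian of conditional entropy. For ordinary maximum-entropy distributions, Straszak and Vishnoi (2019) prove a square-root stability bound. Our genericity argument is in the spirit of Scholtes and Stöhr (2001).

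## 2 FORMULATION

Let $(\mathcal S,\mathcal A,\mathcal P,r_x,\gamma)$ be a finite discounted MDP whose reward depends on $x\in\mathbb R^d$. Write $n=|\mathcal S||\mathcal A|\ge2$ and $H=1/(1-\gamma)$.

**Assumption 1 (Exploration).** The initial distribution $\rho$ is known, and $\rho(s)\ge\rho_{\min}>0$ for all $s$.

We represent a policy $\pi$ by its normalized discounted occupancy measure $\mu^\pi\in\mathbb R^n$, and write $\mu(s)=\sum_a\mu(s,a)$. These measures form the polytope
$$\mathcal K=\{\mu\ge0: B\mu=(1-\gamma)\rho\},\qquad (B\mu)(s)=\mu(s)-\gamma\sum_{s',a'}\mathcal P(s\mid s',a')\mu(s',a').$$
It lies in the set $\mathcal D$ of probability vectors with $\mu(s)\ge\nu\triangleq(1-\gamma)\rho_{\min}$ for all $s$. The policy $\pi(a\mid s)=\mu(s,a)/\mu(s)$ is Lipschitz on $\mathcal D$, so we may write the upper-level objective as $f(x,\mu)$.

The lower-level solutions and their graph are
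$$\Pi^\star(x)=\arg\max_{\mu\in\mathcal K}\langle r_x,\mu\rangle,\qquad \mathcal G=\{(x,\mu):\mu\in\Pi^\star(x)\}.$$
The *optimistic* problem is $\min_{\mathcal G}f$. We measure pairs in the norm $\|x\|+\|\mu\|_1$.

**Assumption 2 (Smoothness).** The reward is $r_x=\bar r+Mh(x)$, where $M\in\mathbb R^{n\times m}$ and $h:\mathbb R^d\to\mathbb R^m$ is $C^1$. Each $\nabla_xr_x(s,a)$ has norm at most $L_r$ and is $\frac12$-Lipschitz in $x$. The function $f:\mathbb R^d\times\mathcal D\to\mathbb R$ is Lipschitz on bounded sets, and $\min_\mu f(x,\mu)\to\infty$ as $\|x\|\to\infty$.

The form of $r_x$ is no restriction, since $M=I$ is allowed. Any finite Lipschitz constant becomes $\frac12$ after rescaling $x$.

### 2.1 Entropy Regularization

The weighted entropy
$$\mathcal E(\mu)=-\sum_{s,a}\mu(s,a)\log\frac{\mu(s,a)}{\mu(s)}$$
is strongly concave on $\mathcal K$ (Lemma 3). For $\tau>0$, let $\mu_\tau^\star(x)$ maximize $\langle r_x,\mu\rangle+\tau\mathcal E(\mu)$ over $\mathcal K$. Let $\mu^\star(x)$ maximize $\mathcal E$ over $\Pi^\star(x)$. Following Zeng et al. (2026), set
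$$\Phi_\tau(x)=f(x,\mu^\star_\tau(x)),\qquad \Phi(x)=f(x,\mu^\star(x)).$$

They prove that $\mu_\tau^\star\to\mu^\star$ pointwise. Their Lemmas 8 and 12 go further and bound the policy and hyper-gradient errors by $O(\tau)$ uniformly in $x$. The policy bound is impossible whenever $\mu^\star$ jumps, because a uniform limit of continuous maps is continuous. Both lemmas rest on an invertible Hessian in the softmax logits. That assumption fails because adding a constant to the logits of a state does not change the policy.

## 3 ALGORITHM DEVELOPMENT

We first introduce coordinates in which uniform convergence does hold, and then show how to work in them from samples.

### 3.1 Preliminaries – Response Coordinates

Define
$$y(x,\mu)=\nabla_x\langle r_x,\mu\rangle,\qquad z(x,\mu)=x+y(x,\mu).$$
We call $z(x,\mu)$ the *response coordinate* of the pair. For an affine reward, $h(x)=x$, the vector $y=M^\top\mu$ is the agent's feature expectation. To recover a pair from its coordinate $z$, consider
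$$\min_{x\in\mathbb R^d}\ \max_{\mu\in\mathcal K}\ \langle r_x,\mu\rangle+\tau\mathcal E(\mu)+\tfrac12\|x-z\|^2.\tag{1}$$

**Lemma 1.** For every $z$ and $\tau\ge0$, problem (1) has a saddle point. Its saddle points are exactly the pairs with coordinate $z$ in which $\mu$ is optimal for $r_x$ at weight $\tau$. They share a single first component $x_\tau(z)$, and $\|x_\tau(z)-z\|\le L_r$.

For $\tau>0$ the saddle point is unique, and we denote it by $\Gamma_\tau(z)$. Thus $\Gamma_\tau$ is a bijection from $\mathbb R^d$ onto the graph of $\mu^\star_\tau$. Minimizing $f\circ\Gamma_\tau$ is the same as minimizing $\Phi_\tau$.

For $\tau=0$ the second components form the polytope
$$F(z)=\{\mu\in\Pi^\star(x_0(z)): y(x_0(z),\mu)=z-x_0(z)\}.$$
We call it a *hidden tie*, because no change of $x$ separates its members to first order. Let $\mu_0(z)$ maximize $\mathcal E$ over $F(z)$. Put $\Gamma_0(z)=(x_0(z),\mu_0(z))$ and $\mathcal G_0=\Gamma_0(\mathbb R^d)$. The *limit problem* is
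$$\min_{(x,\mu)\in\mathcal G_0}f(x,\mu)=\min_{z\in\mathbb R^d}\Psi(z),\qquad\Psi\triangleq f\circ\Gamma_0.\tag{2}$$

In (2), the agent is exactly optimal for the unregularized MDP. The upper level chooses $x$ and any attainable $y$, and entropy decides the rest. The set $\mathcal G_0$ lies between the graph of $\mu^\star$ and $\mathcal G$.

For example, take one state and $r_x=(x,0)$. The probability $p$ of the first action jumps from $0$ to $1$ at $x=0$. The coordinate $z=x+p$ is arc length along this step, including its vertical segment.

### 3.2 Two-Stage Response Estimation

Solving (1) in an estimated model raises two problems. With $\tau=0$, sampling noise breaks hidden ties arbitrarily. With $\tau>0$, that noise is amplified by $1/\tau$.

We therefore use two stages. The first finds the feature expectations without regularization. The second maximizes entropy while staying near them. The implicit reward of the second stage is within a logarithmic factor of its entropy weight, which prevents the amplification.

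Let $N=[\bar r,M]\in\mathbb R^{n\times(m+1)}$.

> **Algorithm 1: Response Estimation**
>
> 1. **Initialize:** given $T$ and $\alpha\in(0,1)$, draw $T$ independent triples $s\sim\rho$, $a\sim\mathrm{Unif}(\mathcal A)$, $s'\sim\mathcal P(\cdot\mid s,a)$. Form the empirical kernel $\hat{\mathcal P}$ (arbitrary on unseen pairs) and its occupancy polytope $\hat{\mathcal K}$. Set
> $$\eta=\sqrt{\frac{8|\mathcal A|\,(|\mathcal S|+\log(2n/\alpha))}{\rho_{\min}T}}.$$
> 2. **First stage:** on query $z$, find the saddle point $(\hat x,\hat\mu)$ of (1) over $\hat{\mathcal K}$ with $\tau=0$, taking the least-norm $\hat\mu$.
> 3. **Second stage:** compute
> $$\tilde\mu=\arg\max_{\mu\in\hat{\mathcal K}}\ \eta\,\mathcal E(\mu)-\tfrac12\|N^\top(\mu-\hat\mu)\|^2.$$
> 4. Return $\hat\Gamma(z)=(\hat x,\tilde\mu)$ and $\hat\Psi(z)=f(\hat\Gamma(z))$.

Both stages are convex problems, and all queries share the same samples. The entropy weight attenuates as $T^{-1/2}$ and uses no gap or condition number.

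To search over $z$, choose $R_0$ such that
$$\|x\|>R_0\quad\Longrightarrow\quad \min_\mu f(x,\mu)>\max_{\|x'\|\le L_r+1,\ \mu'\in\mathcal D}f(x',\mu').\tag{3}$$
Fix any $R\ge R_0+L_r+3$. By Lemma 1, for every $\tau\ge0$ it suffices to minimize $f\circ\Gamma_\tau$ over $\|z\|\le R$. Let $b\ge1$ bound the oscillation of $f$ on $\{\|x\|\le R+L_r\}\times\mathcal D$.

For small $d$ we can search a net of this ball. For large $d$ we descend along randomized finite differences, as in Flaxman et al. (2005) and Lin et al. (2022).

> **Algorithm 2: Descent in Response Coordinates**
>
> 1. **Initialize:** given $\delta,\epsilon\in(0,1]$, set $z_0=0$, $k^\star=1+32d^2b^2/(\delta\epsilon)^2$, and $K=\lceil64k^\star\log(2k^\star/\alpha)\rceil$.
> 2. At iteration $k$, draw $u_1,\dots,u_K$ uniformly from the unit sphere and $v_1,\dots,v_K$ uniformly from the unit ball. Set
> $$g_k=\frac{2d}{\delta K}\sum_{j}\Big(\hat\Psi\big(z_k+\tfrac\delta2(u_j+v_j)\big)-\hat\Psi(z_k)\Big)u_j.$$
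> 3. If $\|g_k\|\le3\epsilon/4$, return $z_k$. Otherwise set $z_{k+1}=z_k-\frac{\epsilon\delta^2}{8d^2b}\frac{g_k}{\|g_k\|}$ and repeat.

## 4 CONVERGENCE ANALYSIS

Assumptions 1 and 2 hold throughout. Our first result needs nothing else. Call a continuous map $\sigma:\mathbb R^d\to\mathcal K$ an *$\eta$-smoothing* if $\langle r_x,\sigma(x)\rangle\ge\max_{\mu\in\mathcal K}\langle r_x,\mu\rangle-\eta$ for all $x$.

**Theorem 1.** Let $\sigma$ be an $\eta$-smoothing. For every $(x',\mu')\in\mathcal G$ there is an $x$ with
$$\|x-x'\|=\|y(x,\sigma(x))-y(x',\mu')\|\le2\sqrt\eta.$$
Suppose also that $f(x_0(z),\cdot)$ is constant on $F(z)$ for every $z$. Then any $\eta_k$-smoothings $\sigma_k$ with $\eta_k\to0$ satisfy $\min_xf(x,\sigma_k(x))\to\min_{\mathcal G}f$.

The second statement applies to every *visible* objective, by which we mean $f=\tilde f(x,y(x,\mu))$ with $\tilde f$ locally Lipschitz. Feature matching and expected linear payments are examples.

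In the two-action example, $f=x^2+(p-\frac14)^2$ has optimistic value $0$, while $\inf\Phi=\frac1{16}$. Hence no continuous smoothing recovers the optimal value of $\Phi$ in general.

To describe the whole policy, we need one more condition.

**Assumption 3 (Regularity).** If $\mu,\mu'\in\Pi^\star(x)$ and $y(x,\mu)=y(x,\mu')$, then $M^\top\mu=M^\top\mu'$.

**Proposition 1.** Assumption 3 holds for every affine reward. If $h$ is $C^d$, it holds for the reward $\bar r+M(h(x)+\omega)$ at almost every output bias $\omega\in\mathbb R^m$.

The assumption allows arbitrarily many ties. It only excludes tangencies such as $r_x=(x^3,0)$ near $x=0$, where $\Gamma_0$ is discontinuous.

The next result is the main technical step. For a matrix $W$ with $n$ rows, let $\mathcal N=\ker B\cap\ker W^\top$. Let $\chi(W)$ be the least constant such that $\|v\|_1\le\chi(W)\|W^\top v\|$ for every $v\in\ker B$ whose support contains the support of no nonzero vector of $\mathcal N$. It is finite, because there are finitely many such supports and $W^\top$ is injective on the vectors of $\ker B$ carried by each one.

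**Proposition 2.** For $w\in W^\top\mathcal K$, let $\mathcal K_w=\{\mu\in\mathcal K:W^\top\mu=w\}$. Given $q\in\mathbb R^n$, let $\Lambda_q(w)$ maximize $\langle q,\mu\rangle+\mathcal E(\mu)$ over $\mathcal K_w$.

(a) Every $\mu\in\mathcal K$ is within $\ell_1$ distance $\chi(W)\|W^\top\mu-w\|$ of $\mathcal K_w$.

(b) For every $q$ and all $w,w'\in W^\top\mathcal K$,
$$\|\Lambda_q(w)-\Lambda_q(w')\|_1\le\chi(W)\,(1+H^2/\nu)\,\|w-w'\|.$$

Part (a) is a form of Hoffman's bound (Hoffman, 1952). In part (b) the constant does not depend on $q$ or on how small the action probabilities are. This is what allows the passage to zero temperature.

Below, $C$ denotes a constant that depends only on the MDP, the reward family, $f$, and $R$.

**Theorem 2.** Suppose Assumptions 1–3 hold.

(a) The map $\Gamma_0$ is a homeomorphism from $\mathbb R^d$ onto $\mathcal G_0$, and it is $C$-Lipschitz on $\{\|z\|\le R\}$.

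(b) For $\tau\in(0,1]$,
$$\sup_{\|z\|\le R}\|\Gamma_\tau(z)-\Gamma_0(z)\|\le C\tau\log\frac{en}\tau,\qquad |\min\Phi_\tau-\min\Psi|\le C\tau\log\frac{en}{\tau}.$$
The order of the first bound cannot be improved.

(c) As $\tau\to0$, the function $\Phi_\tau$ epi-converges to $\Phi_0(x)=\min\{f(x,\mu):(x,\mu)\in\mathcal G_0\}$. Every accumulation point of regularized optimal pairs solves (2).

(d) For an affine reward, $\Gamma_\tau$ is Lipschitz on all of $\mathbb R^d$ with constant $2+3\chi(M)(1+H^2/\nu)$, for every $\tau\ge0$ and every $\bar r$.

Theorem 2 supplies the uniform control that attenuation requires, for the objective $\Psi$ in place of $\Phi$. When $M=I$, each $F(z)$ is a point and $\mathcal G_0=\mathcal G$. So after almost every perturbation of the reward table, attenuation solves the optimistic problem. With hidden ties, it can solve a strictly intermediate one.

**Remark 1.** The algorithm of Zeng et al. (2026) descends a surrogate $\Phi_{w,\tau}$ that penalizes the regularized lower-level gap with weight $1/w$. If $f(x,\cdot)$ is $L_f$-Lipschitz, Lemma 3 gives $0\le\Phi_\tau(x)-\Phi_{w,\tau}(x)\le HL_f^2w/(2\tau)$. Their schedule has $w_k/\tau_k\to0$, so their surrogate also has the limit (2).

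**Theorem 3.** Run Algorithm 1 with $\eta\le1$. With probability at least $1-\alpha$, the following hold for all $\|z\|\le R$.

(a) Under Assumptions 1–3, $\|\hat\Gamma(z)-\Gamma_0(z)\|\le C\eta\log(en/\eta)$.

(b) Under Assumptions 1–2 alone, with $r_{\max}=\max_{\|x\|\le R+L_r}\|r_x\|_\infty$,
$$\|\hat x-x_0(z)\|=\|y(\hat x,\hat\mu)-y(\Gamma_0(z))\|\le3\sqrt{Hr_{\max}\eta}+2HL_r\eta.$$

Now minimize $\hat\Psi$ over an $\eta$-net of the ball. By Theorems 2(a) and 3(a), $T=\widetilde O(\epsilon^{-2})$ transitions give a pair within distance $\epsilon$ of a globally $\epsilon$-optimal solution of (2). The net has $O((3R/\eta)^d)$ points.

For a visible objective, minimize $\tilde f(\hat x,z-\hat x)$ instead. Since $x_0$ is always $2$-Lipschitz (Lemma 2), part (b) gives the same guarantee for the pair $(x,y)$ with $\widetilde O(\epsilon^{-4})$ transitions. This bound is polynomial in the problem parameters and involves no condition number.

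For large $d$ we use the standard stationarity notion for Lipschitz functions (Goldstein, 1977; Zhang et al., 2020). Let $\partial_\delta\Psi(z)$ be the closed convex hull of the gradients of $\Psi$ at points within distance $\delta$ of $z$.

**Theorem 4.** Suppose Assumptions 1–3 hold. With $T=\widetilde O(Cd^2\delta^{-2}\epsilon^{-2})$ transitions and probability at least $1-2\alpha$, Algorithm 2 returns $z$ with
$$\operatorname{dist}(0,\partial_\delta\Psi(z))\le\epsilon$$
after $\widetilde O(d^4b^4\delta^{-4}\epsilon^{-4})$ queries to Algorithm 1.

## 5 EXAMPLES AND LOWER BOUNDS

**Three Different Problems.** Take one state, $r_x=(x,0,-x)$, and action probabilities $p$. Then $y=p_1-p_3$. Let
$$f=\tfrac25(x-1)^2+\big(y-\tfrac12\big)^2-p_2 .$$

- The maximum-entropy objective $\Phi$ has the unique minimizer $x=1$, with value $\frac14$. At the tie, $\Phi(0)=\frac{19}{60}$.
- The optimistic value is $-\frac7{20}$, attained at $x=0$ and $p=(0,1,0)$.
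- Over $x=0$, the set $\mathcal G_0$ is the curve $p_2^2=p_1p_3$, that is, $p_2=(\sqrt{4-3y^2}-1)/3$. Using $p_2\le\frac13$ and testing $y=\frac12$ shows that the value of (2) lies in $[\frac1{15},\frac2{15}]$.

By Theorem 2, the minimizers of $\Phi_\tau$ converge to $0$. The derivative of $\Phi$ tends to $-\frac45$ on both sides of $0$. So even exact global solutions of the regularized problems need not approach a minimizer or a stationary point of $\Phi$.

**Lower Bounds.** In parts (a) and (b) below, algorithms may sample transitions from any state-action pair adaptively.

**Theorem 5.** The following hold with $d=1$, two actions, $\gamma=\frac12$, uniform $\rho$, and affine rewards.

(a) Let $0<\epsilon\le c/16$ and $c\le1$. There are two three-state MDPs with $L_r=c$ and the visible objective $f=|x|-12y$ that have the following property. If an algorithm returns, on each with probability at least $\frac34$, a point within $\epsilon$ of the first component of an $\epsilon$-optimal pair, then it needs $T\ge1/(128c^2\epsilon^2)$.

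(b) There is a continuum of three-state instances with the following property. Any algorithm that stops after finitely many samples achieves $\Phi(\hat x)<\inf\Phi+\frac18$ with probability zero on all but countably many of them.

(c) Computing the value of (2) is NP-hard, and the Lipschitz constant of $\Gamma_0$ on $[-2,2]$ can be $2^{\Omega(|\mathcal S|)}$.

Taking $c=1$ and $c=16\epsilon$ in part (a) shows that both exponents obtained from Theorem 3 are optimal. Part (b) explains why our guarantee is stated as a distance to an exactly feasible pair: samples cannot locate a tie exactly. Part (c) shows that the constant in Theorem 2(a) cannot be made polynomial.

## 6 CONCLUSION & FUTURE WORK

Attenuating entropy regularization solves a well-defined unregularized bi-level problem. Response coordinates make that problem Lipschitz and learnable at the parametric rate. Two questions remain open here. One is whether a model-free, single-loop method attains the same rate. The other is how to describe the limit at the tangencies excluded by Assumption 3.

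## References

- H. Attouch. Convergence de fonctions convexes, des sous-différentiels et semi-groupes associés. *C. R. Acad. Sci. Paris*, 1977.
- A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. AMS*, 1965.
- S. Chakraborty et al. PARL: A unified framework for policy alignment in reinforcement learning from human feedback. *ICLR*, 2024.
- H. Chen, J. Li, and A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587, 2025.
- L. Chen, J. Xu, and J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.
- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
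- M. Gaur et al. On the sample complexity bounds in bilevel reinforcement learning. arXiv:2503.17644, 2025.
- A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 1952.
- T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- J. Morgan and F. Patrone. Stackelberg problems: Subgame perfect equilibria via Tikhonov regularization. *Advances in Dynamic Games*, 2006.
- J. Müller and S. Cayci. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. Preprint, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
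- R. T. Rockafellar. Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré C*, 1985.
- N. Saxena, M. Gaur, and V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.
- S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Oper. Res.*, 2001.
- H. Shen, Z. Yang, and T. Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. *ICML*, 2024.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. *COLT*, 2019.
- M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 1990.
- S. Zeng, S. Bhatt, S. Ganesh, and A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. *AISTATS*, 2026. arXiv:2601.16399.
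- J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Frequently Used Notations, Equations, and Inequalities

- The constant $C$ may change from line to line. We write $t_+=\max\{t,0\}$.
- We write $\Lambda$ for the map of Proposition 2 with $W=N$ and $q=0$. A reward in the column span of $N$ has constant return on each $\mathcal K_w$. So if $\mu$ is optimal for such a reward at a positive entropy weight, then
$$\mu=\Lambda(N^\top\mu).\tag{4}$$
- For nonnegative numbers,
$$t\le a_1\sqrt t+a_2\quad\Longrightarrow\quad t\le a_1^2+2a_2.\tag{5}$$

The following lemmas are proved in Appendix D, and Proposition 3 in Appendix C.

**Lemma 2.** Any $(x,\mu),(x',\mu')\in\mathbb R^d\times\mathcal K$ with coordinates $z,z'$ satisfy
$$\tfrac14\|x-x'\|^2+\langle r_{x'},\mu'-\mu\rangle\le\langle r_x,\mu'-\mu\rangle+\|z-z'\|^2.$$
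In particular, $x_\tau$ is $2$-Lipschitz for every $\tau\ge0$.

**Lemma 3.** At a strictly positive $\mu\in\mathcal K$, the form $Q=-\nabla^2\mathcal E(\mu)$ satisfies $Q(v,v)\ge\|v\|_1^2/H^2$ for all $v\in\ker B$. Hence $\mathcal E$ is $H^{-2}$-strongly concave on $\mathcal K$ in the $\ell_1$ norm. At weight $\tau>0$, the optimal occupancy measures for rewards $q,q'$ are within $H^2\|q-q'\|_\infty/\tau$ of each other. Moreover, for $\mu,\mu'\in\mathcal D$ and $t\in(0,1]$,
$$|\mathcal E(\mu)-\mathcal E(\mu')|\le2\|\mu-\mu'\|_1\log(en/t)+t.\tag{6}$$

**Lemma 4.** If $\eta\le1$, the following hold with probability at least $1-\alpha$.

(a) For every policy, its true and empirical occupancy measures are within $H\eta$ in $\ell_1$.

(b) For every $q$ and $\tau\ge0$, a policy that is optimal for $q$ at weight $\tau$ in the empirical MDP is optimal for some $q+\xi$ at weight $\tau$ in the true MDP. Here $\|\xi\|_\infty\le H\eta(\|q\|_\infty+\tau\log|\mathcal A|)$.

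**Lemma 5.** Under Assumption 3, for all $(x',\mu')\in\mathcal G$ with $\|x'\|\le R+L_r$ and all $\mu\in\mathcal K$,
$$\|N^\top(\mu-\mu')\|\le C\big(\|y(x',\mu)-y(x',\mu')\|+\langle r_{x'},\mu'-\mu\rangle\big).$$

**Proposition 3.** Suppose Assumption 3 holds. Let $\|z'\|\le R$, $x'=x_0(z')$, and $\mu'\in F(z')$. Every $(x,\mu)\in\mathbb R^d\times\mathcal K$ with coordinate $z$ satisfies
$$\|x-x'\|+\|N^\top(\mu-\mu')\|\le C\Big(\langle r_x,\mu'-\mu\rangle_+^{1/2}+\|z-z'\|\Big).\tag{7}$$
Moreover, $F(z')=\{\mu\in\mathcal K:N^\top\mu=N^\top\mu'\}$. In particular, $\mu_0(z')$ satisfies (4).

## B Proof of Theorems

### B.1 Proof of Theorem 1

Let $z'=z(x',\mu')$. The continuous map $x\mapsto z'-y(x,\sigma(x))$ sends the ball of radius $L_r$ about $z'$ into itself. By Brouwer's theorem it has a fixed point $x$, and $(x,\sigma(x))$ has coordinate $z'$.

Apply Lemma 2 with $\mu=\sigma(x)$. The inner product on the left is nonnegative, and the one on the right is at most $\eta$. Thus $\|x-x'\|\le2\sqrt\eta$. The two coordinates agree, so the difference in $y$ has the same norm.

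For the second statement, let $(x',\mu')$ minimize $f$ on the closed set $\mathcal G$. Let $x_k$ be the point just constructed for $\sigma_k$. Then $x_k\to x'$, and every accumulation point of $\sigma_k(x_k)$ lies in $F(z')$. Hence $f(x_k,\sigma_k(x_k))\to f(x',\mu')$.

Conversely, minimizing pairs of the smoothed problems are bounded by coercivity, and their accumulation points lie in $\mathcal G$. This gives the matching lower bound. ∎

### B.2 Proof of Theorem 2

**(a)** Apply (7) to $(x,\mu)=\Gamma_0(z)$ and $(x',\mu')=\Gamma_0(z')$. Since $\mu$ is optimal at $x$, the first term on the right vanishes. Both measures satisfy (4), so Proposition 2(b) gives $\|\Gamma_0(z)-\Gamma_0(z')\|\le C\|z-z'\|$. As $R$ can be arbitrarily large, $\Gamma_0$ is continuous. Its inverse is the continuous map $z(x,\mu)$.

**(b)** Let $(x,\mu)=\Gamma_\tau(z)$ and $(x',\mu')=\Gamma_0(z)$, and let $\Delta$ be their distance. Regularized optimality and (6) give
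$$\langle r_x,\mu'-\mu\rangle\le\tau\big(\mathcal E(\mu)-\mathcal E(\mu')\big)\le2\tau\Delta\log(en/\tau)+\tau^2.$$
Both measures satisfy (4). By (7) and Proposition 2(b),
$$\Delta\le C\sqrt{\tau\log(en/\tau)}\,\sqrt\Delta+C\tau .$$
Now (5) gives the first bound. The second follows because $f$ is locally Lipschitz and both minima are attained in $\|z\|\le R$.

For sharpness, take one state, $r_x=(x,0)$, and $z=0$. The pair $\Gamma_0(0)$ has $x=p=0$. The pair $\Gamma_\tau(0)$ has $x=-p$ and $p=\tau\log\frac{1-p}p$, so $p\sim\tau\log(1/\tau)$.

**(c)** Let $\tau_k\to0$ and $x_k\to x$. The coordinates of $(x_k,\mu^\star_{\tau_k}(x_k))$ are bounded. By (a) and (b), along any subsequence on which they converge to some $z$, the pairs converge to $\Gamma_0(z)$. Hence $\liminf\Phi_{\tau_k}(x_k)\ge\Phi_0(x)$.

For the reverse direction, choose $z$ with $x_0(z)=x$ and $\Psi(z)=\Phi_0(x)$. Such a $z$ exists because $\{z:x_0(z)=x\}$ is nonempty and compact. Then $x_{\tau_k}(z)\to x$ and $\Phi_{\tau_k}(x_{\tau_k}(z))\to\Phi_0(x)$. The claim about optimal pairs follows from the same subsequence argument and the convergence of the optimal values.

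**(d)** For $\tau>0$, the second component of $\Gamma_\tau(z)$ equals $\Lambda_{\bar r/\tau}(z-x_\tau(z))$, where Proposition 2 is used with $W=M$. By Lemma 2, $x_\tau$ is $2$-Lipschitz and $z\mapsto z-x_\tau(z)$ is $3$-Lipschitz. Proposition 2(b) gives the stated constant. The case $\tau=0$ follows from (b) by passing to the limit. ∎

### B.3 Proof of Theorem 3

Work on the event of Lemma 4. Write $(x_0,\mu_0)=\Gamma_0(z)$ and $w=N^\top\mu_0$.

**First stage.** Let $\mu\in\mathcal K$ be the true occupancy measure of the policy encoded by $\hat\mu$. Lemma 1 in the empirical MDP gives $z(\hat x,\hat\mu)=z$ and $\|\hat x\|\le R+L_r$. By Lemma 4,
$$\|z(\hat x,\mu)-z\|\le HL_r\eta,\qquad \langle r_{\hat x},\mu'-\mu\rangle\le Hr_{\max}\eta\,\|\mu'-\mu\|_1\quad\text{for all }\mu'\in\mathcal K.\tag{8}$$
Lemma 2 with $(x',\mu')=(x_0,\mu_0)$ gives
$$\|\hat x-x_0\|^2\le8Hr_{\max}\eta+4(HL_r\eta)^2.$$
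Since $(\hat x,\hat\mu)$ and $(x_0,\mu_0)$ have the same coordinate, this proves (b).

Now impose Assumption 3. Let $\mu'$ be a point of $F(z)$ nearest to $\mu$, and put $\Delta=\|\hat x-x_0\|+\|N^\top\mu-w\|$. Propositions 3 and 2(a) give $\|\mu'-\mu\|_1\le\chi(N)\Delta$. Then (7) and (8) give $\Delta\le C(\sqrt{\eta\Delta}+\eta)$. By (5) and Lemma 4(a),
$$\|\hat x-x_0\|+\|N^\top\hat\mu-w\|\le C\eta.\tag{9}$$

**Second stage.** Let $u=N^\top(\hat\mu-\tilde\mu)$. By first-order optimality, $\tilde\mu$ is optimal in the empirical MDP for the reward $Nu$ at weight $\eta$. By Lemma 4(b), its policy is optimal in the true MDP for a reward $Nu+\xi$ with $\|\xi\|_\infty\le C\eta(\|u\|+\eta)$.

Let $\mu^\circ$ be the true optimal occupancy measure for $Nu$ at weight $\eta$. Lemmas 3 and 4(a) give
$$\|\tilde\mu-\mu^\circ\|_1\le H\eta+H^2\|\xi\|_\infty/\eta\le C(\|u\|+\eta).$$
Together with (9), this yields $\|N^\top\mu^\circ-w\|\le C(\|u\|+\eta)$. Both $\mu^\circ$ and $\mu_0$ satisfy (4), so Proposition 2(b) implies
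$$\|\tilde\mu-\mu_0\|_1\le C(\|u\|+\eta).\tag{10}$$

It remains to bound $u$. Let $\hat\mu_0$ be the empirical occupancy measure of the policy encoded by $\mu_0$. Comparing the second-stage objective at $\tilde\mu$ and at $\hat\mu_0$ gives
$$\tfrac12\|u\|^2\le\tfrac12\|N^\top(\hat\mu_0-\hat\mu)\|^2+\eta\big(\mathcal E(\tilde\mu)-\mathcal E(\hat\mu_0)\big).$$
By (9), Lemma 4(a), (6), and (10), the right side is at most $C\eta^2+C\eta(\|u\|+\eta)\log(en/\eta)$. Hence $\|u\|\le C\eta\log(en/\eta)$. Substituting into (10) and using (9) proves (a). ∎

### B.4 Proof of Theorem 4

By Theorem 3(a), the stated $T$ ensures $|\hat\Psi-\Psi|\le\delta\epsilon/(16d)$ on $\{\|z\|\le R\}$ with probability at least $1-\alpha$. Condition on such a sample.

Let $v$ be uniform in the unit ball and $u$ uniform on the unit sphere. Define
$$\Psi_1(z)=\mathbb E\,\Psi(z+\tfrac\delta2v),\qquad \Psi_2(z)=\mathbb E\,\Psi_1(z+\tfrac\delta2v).$$
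Because $\Psi$ is locally Lipschitz, $\nabla\Psi_2(z)$ is an average of gradients of $\Psi$ within distance $\delta$ of $z$. So $\nabla\Psi_2(z)\in\partial_\delta\Psi(z)$. The divergence theorem gives
$$\nabla\Psi_1(z)=\tfrac{2d}\delta\,\mathbb E[\Psi(z+\tfrac\delta2u)u],\qquad\nabla\Psi_2(z)=\tfrac{2d}\delta\,\mathbb E[\Psi_1(z+\tfrac\delta2u)u].$$
Thus $\|\nabla\Psi_1\|\le2db/\delta$ on $\{\|z\|\le R-\frac12\}$. It follows that $\nabla\Psi_2$ is Lipschitz on $\{\|z\|\le R-1\}$ with constant $\beta=4d^2b/\delta^2$.

Suppose $\|z_k\|\le R-2$. The conditional mean of $g_k$ is within $\epsilon/8$ of $\nabla\Psi_2(z_k)$. Also, $g_k$ is the mean of $K$ independent vectors whose centered norms are at most $a=4db/\delta$. Such a mean deviates from its expectation by $t$ or more with probability at most $2e^{-Kt^2/(2a^2)}$ (Pinelis, 1994). By the choice of $K$, except with probability $\alpha/k^\star$,
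$$\|g_k-\nabla\Psi_2(z_k)\|\le\epsilon/4.$$

On this event, stopping implies $\|\nabla\Psi_2(z_k)\|\le\epsilon$. Otherwise the derivative of $\Psi_2$ along $-g_k/\|g_k\|$ is at most $-\epsilon/2$. The step has length $\epsilon/(2\beta)\le1$, so
$$\Psi_2(z_{k+1})\le\Psi_2(z_k)-\epsilon^2/(8\beta).$$

By (3) and Lemma 1, $\Psi_2(z)\le\Psi_2(0)$ forces $\|z\|\le R-2$. The argument therefore continues by induction. The total decrease is at most $b$, so there are at most $8\beta b/\epsilon^2=k^\star-1$ steps. A union bound gives the success probability, and the number of queries is at most $k^\star(K+1)$. ∎

### B.5 Proof of Theorem 5

**(a)** The states $s_1$ and $s_2$ are absorbing, with rewards $1$ and $0$ under both actions. At $s_0$, action $1$ pays $\frac12+cx$ and moves to $s_2$. Action $2$ pays $0$ and moves to $s_1$ with probability $\theta$, and otherwise to $s_2$.

The two action values are $\frac12+cx$ and $\theta$, so they tie at $x_\theta=(\theta-\frac12)/c$. Here $\mu(s_0)=\frac16$, and $y=c\,\mu(s_0,1)$ ranges over $[0,c/6]$ at the tie.

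Take $\theta=\frac12$ or $\theta=\frac12+4c\epsilon$, so that $x_\theta\in\{0,4\epsilon\}$. On $\mathcal G_0$, we have $f\ge0$ for $x<x_\theta$ and $f\ge x-2c$ for $x\ge x_\theta$. The optimal value is $x_\theta-2c$. Hence every $\epsilon$-optimal pair has $x\in[x_\theta,x_\theta+\epsilon]$.

Correct outputs for the two MDPs thus lie in the disjoint intervals $[-\epsilon,2\epsilon]$ and $[3\epsilon,6\epsilon]$. One sample contributes KL divergence at most $4(4c\epsilon)^2$. The chain rule and Pinsker's inequality force $64Tc^2\epsilon^2\ge\frac12$.

**(b)** Use the same MDP with $c=1$, $\theta\in[\frac12,\frac58]$, and $f=|x|+(\pi(1\mid s_0)-\frac12)^2$. Then $\Phi(x_\theta)=x_\theta\le\frac18$, and $\Phi\ge\frac14$ elsewhere. Success requires $\hat x=x_\theta$.

There are countably many finite histories of queries and observations. Given a history, the law of the output does not depend on $\theta$ and has countably many atoms. So success has positive probability for only countably many $\theta$.

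**(c)** We use a folding construction, similar in spirit to that of Disser and Skutella (2015). Take states $s_i,t_i$ for $i\le k$ and an absorbing state with reward $0$.

- At $s_1$, the two actions pay $x$ and $0$, and both move to the absorbing state.
- At $s_{i+1}$, action $1$ pays $0$ and moves to $s_i$. Action $2$ pays $8^{-i}$ and moves to $t_i$.
- At $t_i$, both actions have the average reward and average transition law of the two actions at $s_i$.

Let $D_i$ be the optimal value of action $1$ minus that of action $2$ at $s_i$. The optimal value of $s_i$ exceeds that of $t_i$ by $|D_i|/2$, so $D_{i+1}=|D_i|/4-8^{-i}$. For $E_i=8^{i-1}D_i$ this reads
$$E_1=x,\qquad E_{i+1}=2|E_i|-1.$$
The map $E\mapsto2|E|-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Therefore each of the $2^k$ deterministic choices at $s_1,\dots,s_k$ is uniquely optimal for some $x\in(-1,1)$.

The corresponding pairs have coordinates in $[-2,2]$ and occupancy measures at mutual distance at least $2\nu=1/(2k+1)$. This gives the exponential Lipschitz constant.

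Finally, given a graph on $k$ vertices, let $\mathrm{cut}(\pi)$ be the expected cut size when each vertex $i$ independently joins one side with probability $\pi(1\mid s_i)$. For $f=(|x|-1)_+-\mathrm{cut}(\pi)$, the value of (2) is minus the maximum cut. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

For an affine reward $y=M^\top\mu$, so there is nothing to prove.

In general, fix a face $\mathcal F$ of $\mathcal K$. Let $U=M^\top\operatorname{span}(\mathcal F-\mathcal F)$, with orthogonal projection $P_U$, and assume $U\ne\{0\}$. If $\Pi^\star(x)=\mathcal F$, then
$$\langle h(x)+\omega,M^\top v\rangle=-\langle\bar r,v\rangle\qquad\text{for all }v\in\operatorname{span}(\mathcal F-\mathcal F).$$
This forces $P_U(h(x)+\omega)=c_{\mathcal F}$, for a vector $c_{\mathcal F}$ that does not depend on $x$ or $\omega$.

By Sard's theorem, the critical values of the $C^d$ map $P_Uh:\mathbb R^d\to U$ have measure zero. So for almost every $\omega$, the vector $c_{\mathcal F}-P_U\omega$ is a regular value. Then the Jacobian transpose $\nabla h(x)^\top$ is injective on $U$ at every $x$ with $\Pi^\star(x)=\mathcal F$. Since
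$$y(x,\mu)-y(x,\mu')=\nabla h(x)^\top M^\top(\mu-\mu'),$$
Assumption 3 holds at those $x$. It holds trivially when $U=\{0\}$, and there are finitely many faces. ∎

### C.2 Proof of Proposition 2

Write $\chi=\chi(W)$. Say that $v'$ *conforms* to $v$ if $v'_iv_i>0$ whenever $v'_i\ne0$. Call $v\in\ker B$ *reduced* if no nonzero vector of $\mathcal N$ conforms to it. We first show that
$$v\text{ reduced}\quad\Longrightarrow\quad\|v\|_1\le\chi\|W^\top v\|.\tag{11}$$

The vectors in $v+\mathcal N$ that conform to $v$ form a polyhedron with trivial recession cone, hence a polytope. The support of a vertex $v'$ cannot contain the support of a nonzero $e\in\mathcal N$, since $v'\pm te$ would then lie in the polytope for small $t$. So each vertex satisfies $\|v'\|_1\le\chi\|W^\top v'\|=\chi\|W^\top v\|$. As $v$ is a convex combination of vertices, (11) follows.

**(a)** Let $\mu'$ be a point of $\mathcal K_w$ nearest to $\mu$. Suppose a nonzero $e\in\mathcal N$ conforms to $\mu'-\mu$. For small $t>0$, the vector $\mu'-te$ lies coordinatewise between $\mu$ and $\mu'$. It belongs to $\mathcal K_w$ and is nearer to $\mu$, a contradiction. So $\mu'-\mu$ is reduced, and (11) applies.

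**(b)** First let $w$ be in the relative interior of $W^\top\mathcal K$. Then $\mathcal K_w$ contains a strictly positive point. State marginals are at least $\nu$, so $\mathcal E$ has infinite slope toward that point from any measure with a zero entry. Hence $\mu=\Lambda_q(w)$ is strictly positive. It is characterized within $\mathcal K_w$ by $q+\nabla\mathcal E(\mu)\perp\mathcal N$.

By Lemma 3, the form $Q=-\nabla^2\mathcal E(\mu)$ is positive definite on $\ker B$. The implicit function theorem shows that $\Lambda_q$ is differentiable. Its derivative $v$ in a direction $\dot w$ satisfies
$$v\in\ker B,\qquad W^\top v=\dot w,\qquad Q(v,e)=0\quad\text{for all }e\in\mathcal N.$$

Split $Q=Q_1-Q_2$, where
$$Q_1(v,e)=\sum_{s,a}\frac{v(s,a)e(s,a)}{\mu(s,a)},\qquad Q_2(v,e)=\sum_s\frac{v(s)e(s)}{\mu(s)}.$$
The form $Q_1$ can be arbitrarily ill-conditioned, but it is diagonal. The form $Q_2$ is not diagonal, but $|Q_2(v,e)|\le\|v\|_1\|e\|_1/\nu$.

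Let $v^\circ$ minimize the quadratic form $Q_1$ over $v+\mathcal N$, so that $Q_1(v^\circ,\cdot)$ vanishes on $\mathcal N$. A nonzero vector conforming to $v^\circ$ has positive $Q_1$ product with it. Thus $v^\circ$ is reduced, and $\|v^\circ\|_1\le\chi\|\dot w\|$ by (11).

For $e=v-v^\circ\in\mathcal N$, the two orthogonality relations give
$$\frac{\|e\|_1^2}{H^2}\le Q(e,e)=-Q(v^\circ,e)=Q_2(v^\circ,e)\le\frac{\|v^\circ\|_1\|e\|_1}{\nu}.$$
Hence $\|v\|_1\le\chi(1+H^2/\nu)\|\dot w\|$. Integrating along segments proves (b) on the relative interior.

By (a), the set $\mathcal K_w$ is continuous in $w$ in the Hausdorff metric on the whole polytope. The objective is continuous and has a unique maximizer on each $\mathcal K_w$, so $\Lambda_q$ is continuous. The bound therefore extends to the boundary. ∎

### C.3 Proof of Proposition 3

Let $\Theta=\langle r_x,\mu'-\mu\rangle_++\|z-z'\|^2$ and $\ell=\langle r_{x'},\mu'-\mu\rangle\ge0$. Lemma 2 gives $\|x-x'\|\le2\sqrt\Theta$ and $\ell\le\Theta$. Since also $\ell\le2r_{\max}$, we have $\ell\le C\sqrt\Theta$. Next,
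$$\|y(x',\mu)-y(x',\mu')\|\le\tfrac12\|x-x'\|+\|y(x,\mu)-y(x',\mu')\|\le\tfrac32\|x-x'\|+\|z-z'\|\le4\sqrt\Theta.$$
Lemma 5 now gives (7).

If $\mu\in F(z')$, then Lemma 5 gives $N^\top\mu=N^\top\mu'$. Conversely, that equality implies that $\mu$ and $\mu'$ have the same return and the same $y$ at $x'$, so $\mu\in F(z')$. ∎

## D Proof of Supporting Results

### D.1 Proof of Lemma 1

The function in (1) is concave in $\mu$ and $\frac12$-strongly convex in $x$. For each $\mu$, its minimizer in $x$ solves $x+y(x,\mu)=z$ and so lies within $L_r$ of $z$. The minimax theorem on the product of this ball with $\mathcal K$ gives a saddle point. The two optimality conditions are the stated ones. The saddle points form a product set, and strict convexity makes its first factor a single point. ∎

### D.2 Proof of Lemma 2

Write $y=y(x,\mu)$ and $y'=y(x',\mu')$. By Assumption 2,
$$\langle r_x-r_{x'},\mu'\rangle\ge\langle x-x',y'\rangle-\tfrac14\|x-x'\|^2,\qquad \langle r_{x'}-r_x,\mu\rangle\ge\langle x'-x,y\rangle-\tfrac14\|x-x'\|^2.$$
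Add these and substitute $y-y'=(z-z')-(x-x')$:
$$\langle r_x-r_{x'},\mu'-\mu\rangle\ge\tfrac12\|x-x'\|^2-\langle x-x',z-z'\rangle\ge\tfrac14\|x-x'\|^2-\|z-z'\|^2.$$
This is the claimed inequality.

If both measures are optimal at weight $\tau$ for their respective rewards, then
$$\langle r_x,\mu'-\mu\rangle\le\tau\big(\mathcal E(\mu)-\mathcal E(\mu')\big)\le\langle r_{x'},\mu'-\mu\rangle.$$
Hence $\|x-x'\|\le2\|z-z'\|$. ∎

### D.3 Proof of Lemma 3

Let $\pi$ be the policy of $\mu$, and put $\zeta(s,a)=v(s,a)-\pi(a\mid s)v(s)$. Expanding the square and applying Cauchy–Schwarz gives
$$Q(v,v)=\sum_{s,a}\frac{\zeta(s,a)^2}{\mu(s,a)}\ge\|\zeta\|_1^2.$$
If $Bv=0$, then $\sum_s|v(s)|\le\gamma\|v\|_1$. So $\|v\|_1\le\|\zeta\|_1+\gamma\|v\|_1$, that is, $\|v\|_1\le H\|\zeta\|_1$. Strong concavity follows, and it extends to the boundary by continuity.

Let $\mu,\mu'$ be optimal for $q,q'$. Adding their two strong optimality inequalities gives $\tau H^{-2}\|\mu-\mu'\|_1^2\le\langle q-q',\mu-\mu'\rangle$, which yields the sensitivity bound.

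For (6), let $\phi(p)=-p\log p$, so that $\mathcal E(\mu)=\sum_{s,a}\phi(\mu(s,a))-\sum_s\phi(\mu(s))$. On $[0,1]$, concavity and $\phi'\ge-1$ give
$$|\phi(p)-\phi(p')|\le|p-p'|\log\frac{e}{|p-p'|}.$$
Let $\Delta=\|\mu-\mu'\|_1$. By Jensen's inequality, each of the two sums changes by at most $\Delta\log(en/\Delta)$. Finally, $2\Delta\log(t/\Delta)\le2t/e\le t$. ∎

### D.4 Proof of Lemma 4

Let $\kappa=\rho_{\min}/|\mathcal A|$. By the Chernoff bound, a given pair $(s,a)$ is sampled fewer than $T\kappa/2$ times with probability at most $e^{-T\kappa/8}$. Given $j$ samples of it, Hoeffding's inequality over sign vectors shows that its $\ell_1$ error exceeds $\eta$ with probability at most $2^{|\mathcal S|}e^{-j\eta^2/2}$. For our $\eta\le1$ and $j\ge T\kappa/2$, both probabilities are at most $\alpha/(2n)$. So with probability at least $1-\alpha$, every row of $\hat{\mathcal P}-\mathcal P$ has $\ell_1$ norm at most $\eta$.

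**(a)** Subtract the true and empirical flow equations of a policy. The $\ell_1$ distance $\Delta$ between its two occupancy measures satisfies $\Delta\le\gamma\eta+\gamma\Delta$.

**(b)** Let $\hat V$ be the empirical optimal value function, so that $\|\hat V\|_\infty\le H(\|q\|_\infty+\tau\log|\mathcal A|)$. Put $\xi=\gamma(\hat{\mathcal P}-\mathcal P)\hat V$. Then
$$q+\xi+\gamma\mathcal P\hat V=q+\gamma\hat{\mathcal P}\hat V.$$
So $\hat V$ solves the true Bellman equation at weight $\tau$ for the reward $q+\xi$, with the same action values. Since $\rho$ has full support, the optimal policies of the two problems coincide. ∎

### D.5 Proof of Lemma 5

Let $\ell=\langle r_{x'},\mu'-\mu\rangle$. Since
$$\langle\bar r,\mu-\mu'\rangle=-\ell-\langle h(x'),M^\top(\mu-\mu')\rangle,$$
it suffices to bound $\|M^\top(\mu-\mu')\|$. By compactness, it suffices to do so for $x'$ in some neighborhood of each fixed $\bar x$.

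Let $\mathcal F=\Pi^\star(\bar x)$ and $U=M^\top\operatorname{span}(\mathcal F-\mathcal F)$. Every vector in $\operatorname{span}(\mathcal F-\mathcal F)$ is a multiple of a difference of two points of $\mathcal F$. So Assumption 3 says that $\nabla h(\bar x)^\top$ is injective on $U$. By continuity, there is $c_0>0$ such that for all $x'$ near $\bar x$:

- $\|\nabla h(x')^\top u\|\ge c_0\|u\|$ for all $u\in U$;
- every vertex of $\mathcal K$ outside $\mathcal F$ is suboptimal at $x'$ by at least $c_0$.

The second property gives $\mu'\in\mathcal F$. It also shows that when $\mu$ is written as a convex combination of vertices, the total weight outside $\mathcal F$ is at most $\ell/c_0$. Hence some $\mu''\in\mathcal F$ satisfies $\|\mu-\mu''\|_1\le2\ell/c_0$. Applying the first property to $u=M^\top(\mu''-\mu')$ gives
$$\|M^\top(\mu-\mu')\|\le C\ell+c_0^{-1}\|y(x',\mu'')-y(x',\mu')\|\le C\big(\ell+\|y(x',\mu)-y(x',\mu')\|\big).\qquad∎$$
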